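\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\title{\textbf{Trees and Switches: Short Proofs of the Lower Bounds\\ for Local PageRank Ranking}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What makes it expensive to rank a few nodes of an $n$-node graph by PageRank?
Bressan, Peserico and Pretto answered with three worst-case lower bounds on the number of exploration queries.
We give short, self-contained proofs of all three, over their full range of parameters; as in their work, the damping factor and the number of target nodes are constants.
Deterministic and Las Vegas algorithms that are oblivious to the size of the graph need $n-o(n)$ queries, on instances where the targets are the top-ranking nodes and the two highest scores differ by $o(1)$.
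For a constant tolerance and target scores of order $p$, Monte Carlo algorithms that beat a random guess by $\delta$ need $\Omega(\delta n)$ queries in expectation if all queries are local, and $\Omega(\delta\min\{1/p,n^{2/3}\})$ if global queries are also allowed.
The first bound comes from writing a score in base $1/\alpha$, where $\alpha$ is the damping factor.
The other two come from one graph and one union bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Imagine an algorithm that is handed $k$ nodes of a huge graph and must sort them by PageRank, paying for each small piece of the graph it inspects.
How much must it pay, and how easily can one see why?
The main result of Bressan, Peserico and Pretto~\cite{BPP16} is a set of three lower bounds on this cost, namely Theorems 4, 8 and 10 of their paper.
We prove them again, as Theorems~\ref{thm:lv} and~\ref{thm:mc} below, using nothing about PageRank beyond its definition.

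The first bound concerns algorithms that never err and are oblivious to the size of the graph.
Its original proof develops a theory of visit subgraphs, ranking subgraphs and kernel scores.
It then applies this theory to graphs made of cliques, bulk parents and fractional parents, with separate cases for coarse and fine score gaps.
We observe instead that a path with a few leaves attached can give its endpoint any prescribed score above a constant, up to an exponentially small error: the numbers of leaves are the digits of a base-$1/\alpha$ expansion.
The hard instance is then $k-1$ such trees and one star, and the bound follows by adding parents or children to the nodes that were not queried.

The other two bounds concern Monte Carlo algorithms with a constant tolerance.
Their original proofs use two constructions, one of which has two regimes.
They also need to argue that an arbitrary algorithm may be replaced by one that samples uniformly, treating global and local queries separately.
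We use one graph, containing many disjoint blocks, and alter one random block per target.
The node set stays fixed, so global queries say nothing about the alteration, and a local query looks into at most one block.
A union bound then gives both results, for the expected cost and even if $n$ is known.

\paragraph{Motivations and Related Work.}
The local estimation of PageRank~\cite{BP98} was introduced by Chen, Gan and Suel~\cite{CGS04}.
Bar-Yossef and Mashiach~\cite{BM08} gave the first lower bounds, $\Omega(n)$ for deterministic and $\Omega(\sqrt n)$ for randomized algorithms, and Bressan and Pretto~\cite{BP11} obtained the analogous bounds for ranking.
After~\cite{BPP16}, Bressan, Peserico and Pretto~\cite{BPP18} showed that $n^{2/3}$ is the query complexity of approximating one score, up to logarithmic factors, when queries return a random node or all the neighbours of a node.
Later bounds by Wang et al.~\cite{WWWY24}, Thorup et al.~\cite{TWWY25} and Thorup and Wang~\cite{TW25} are tight or nearly so in models where a query reveals only a degree or one arc.
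They do not imply the bounds studied here, since our queries may reveal a whole neighbourhood.

Several of our ingredients are borrowed.
From~\cite{BPP16} we take the idea of hiding a strong ancestor among decoys weakened by private children, which is the source of the exponent $2/3$.
The idea of giving extra parents or children to unexplored nodes also comes from there, in the proof of their Theorem 3.
Dividing the graph into blocks, so as to reduce from a search problem, goes back to~\cite{BM08}.
Hiding information in the direction of arcs appears in~\cite{PRS16,YLPWL26} and, as we recall, in the lower-bound graphs of~\cite{BPP18}; we claim no novelty for it.
Running an algorithm on two graphs with the same random bits is standard, and is used for PageRank in~\cite{TW25}.
The formula for the score of the root of a tree appears in~\cite{AM11}, and greedy expansions in non-integer bases are due to R\'enyi~\cite{Renyi57}.
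Our contribution is the use of such expansions to build the first instance, and an arrangement of the other ingredients that covers all models and all scores at once.

\paragraph{Organization of the Paper.}
Sections~\ref{sec:pagerank} and~\ref{sec:model} fix the notation and the problem.
Section~\ref{sec:lv} deals with deterministic and Las Vegas algorithms, and Section~\ref{sec:mc} with Monte Carlo algorithms.
The Appendix contains all the proofs in full.

\section{PageRank}
\label{sec:pagerank}
Fix a damping factor $\alpha\in(0,1)$ and write $A=1/(1-\alpha)$.
In a directed graph on $n$ nodes, consider a walk that follows a uniformly random outgoing arc at each step, and dies if there is none.
Let $\operatorname{inf}_\tau(z,v)$ be the probability that the walk started at $z$ is at $v$ after $\tau$ steps.
The PageRank score of $v$ is
\[
P(v)=\frac{1-\alpha}{n}\,S(v),\qquad\text{where}\qquad S(v)=\sum_{\tau\ge0}\alpha^\tau\sum_{z}\operatorname{inf}_\tau(z,v).
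\]
This is the definition used in~\cite{BPP16}.
Linking each childless node to all nodes, as is also customary, multiplies all scores by a common factor between $1$ and $A$ (see~\cite[Section 2]{BPP16}), and so affects neither of our theorems.

We compute with $S$, which we call the \emph{weight}.
It induces the same ratios as $P$, and it does not change when isolated nodes are added.
Conditioning on the last step of the walk gives
\begin{equation}
\label{eq:rec}
S(v)=1+\alpha\sum_{u\to v}\frac{S(u)}{\out(u)},
\end{equation}
where the sum is over the parents of $v$ and $\out(u)$ is the outdegree of $u$.
By a \emph{tree} we mean a rooted tree with all arcs directed towards the root.
In a tree, $S(v)$ is the sum of $\alpha^{\operatorname{dist}(z,v)}$ over all nodes $z$ that can reach $v$, including $v$ itself.

\section{Exploration Models and Problem Definition}
\label{sec:model}
This section recalls the setting of~\cite{BPP16}: the queries (Subsection~\ref{sub:queries}), the ranking problem (Subsection~\ref{sub:problem}), and what algorithms know about the size of the graph (Subsection~\ref{sub:size}).

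\subsection{Queries}
\label{sub:queries}
An algorithm sees the graph only through queries, whose answers may be random.
Its cost is the number of queries it makes.
The input of a query may mention only target nodes and nodes that appeared in earlier answers.
An \emph{exploration model} is any set of queries with the following property.

\begin{property}
\label{pty:local}
Each query is global or local.
The answer to a \emph{global} query depends on the graph only through its node set.
A \emph{local} query names a node $u$, its \emph{subject}.
Its answer depends on the graph only through the arcs into and out of $u$, and discloses no new node other than neighbours of $u$.
\end{property}

\noindent
This covers Property 1 of~\cite{BPP16}, where answers are also required to be connected subgraphs.
For instance, \emph{jump}$()$, which returns a uniformly random node, is global, and \emph{links}$(u)$, which returns all the arcs at $u$, is local.

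\subsection{Local Ranking}
\label{sub:problem}
Fix an integer $k\ge2$.
Given $k$ target nodes and a \emph{tolerance} $\epsilon>0$, the algorithm must return a ranking of the targets.
The ranking is \emph{correct} if it places $u$ above $v$ whenever $P(u)\ge(1+\epsilon)P(v)$.
Deterministic and Las Vegas algorithms must always be correct, on every graph.
A Monte Carlo algorithm has \emph{confidence} $c$ if on every graph it is correct with probability at least $c$.
An \emph{execution} is a finite sequence of queries and answers, followed by an output, that occurs with positive probability.

\subsection{Obliviousness}
\label{sub:size}
In~\cite[Subsection 3.3]{BPP16} algorithms are assumed to be oblivious to global properties of the graph, such as its size.
The proof of Theorem 2 there relies on this when it takes the observed answers to be possible in larger graphs as well.
We state the assumption explicitly.

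\begin{property}
\label{pty:obl}
The algorithm is not given $n$, and any finite sequence of answers to global queries that is possible on a node set $V$ is also possible on arbitrarily large supersets of $V$.
\end{property}

\noindent
The query \emph{jump}$()$ meets this requirement.
Only Section~\ref{sec:lv} uses Property~\ref{pty:obl}.

\section{Deterministic and Las Vegas Algorithms}
\label{sec:lv}
This section builds trees with a prescribed weight (Subsection~\ref{sub:trees}), records what an algorithm that never errs must guard against (Subsection~\ref{sub:unqueried}), and derives the first bound (Subsection~\ref{sub:lvbound}).

\subsection{Trees of Prescribed Weight}
\label{sub:trees}
A long path gives its endpoint a weight just below $A$, and a leaf attached at depth $j$ adds exactly $\alpha^j$.
Any larger weight can therefore be spelled out digit by digit.

\begin{lemma}
\label{lem:tree}
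Let $x\ge A$ be real, and let $L\ge1$ and $t\ge(x+2L)/\alpha$ be integers.
There is a tree on exactly $t$ nodes whose root has weight in $(x-2A\alpha^L,\,x]$, and whose other nodes have weight at most $2A$.
\end{lemma}

\subsection{Unqueried Nodes}
\label{sub:unqueried}
A node that was never queried might have further neighbours.

\begin{lemma}
\label{lem:extend}
Assume Properties~\ref{pty:local} and~\ref{pty:obl}.
Fix an execution of a deterministic or Las Vegas algorithm on $G$, and let $U$ be the set of nodes that are never the subject of a local query.
The output remains correct if we add to $G$ any new nodes, and any arcs between new nodes and nodes of $U$.
\end{lemma}

\subsection{Lower Bound}
\label{sub:lvbound}
We make $v_1,\dots,v_{k-1}$ the roots of trees, and the winner $v_k$ the centre of a star.
Every tree node must be queried, since extra parents there could lift a loser above $v_k$.
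Few star nodes can be skipped, since extra children there would drain $v_k$.

\begin{theorem}[Theorem 4 of~\cite{BPP16}]
\label{thm:lv}
Fix $k\ge2$, $\alpha\in(0,1)$, a score function $p(n)\in\Omega(1/n)$ and a separation function $\sigma(n)\in\Omega(1/n)$ such that $p(n)(1+\sigma(n))^{k-1}\in O(1)$.
For every large $n$ there are a tolerance $\epsilon\in\Theta(\sigma(n))$ and an $n$-node graph $G$ with targets $v_1,\dots,v_k$ such that:
\begin{enumerate}
\item $v_1,\dots,v_k$ are the $k$ nodes of highest score, and $P(v_1)\in\Theta(p(n))$;
\item $1+\epsilon<P(v_{i+1})/P(v_i)<1+3\epsilon$ for all $i<k$;
\item under Properties~\ref{pty:local} and~\ref{pty:obl}, every execution on $G$ of every deterministic or Las Vegas algorithm with tolerance $\epsilon$ has cost at least
\[
n\Big(1-O\big(p(n)\,\sigma(n)\,(1+\sigma(n))^{k-2}\big)\Big).
\]
\end{enumerate}
\end{theorem}

\noindent
The upper constraint says that $p(n)\in O(1)$ and $\sigma(n)\in O(p(n)^{-1/(k-1)})$, so the range of parameters is that of~\cite{BPP16}.
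The error term has the order of $P(v_k)-P(v_{k-1})$, and the cost is $n-o(n)$ whenever this gap vanishes.
The proof takes $\epsilon=\sigma(n)$ exactly, unless $\sigma(n)$ exceeds a small constant times $n^{1/(k-1)}$.
Some such cap is needed, because no two scores differ by a factor greater than $An$.

\section{Monte Carlo Algorithms}
\label{sec:mc}
This section describes a random graph (Subsection~\ref{sub:switch}), shows that ranking its targets requires a blind search (Subsection~\ref{sub:search}), and obtains the two remaining bounds by choosing its parameters (Subsection~\ref{sub:mcbound}).

\subsection{Switches}
\label{sub:switch}
Given integers $h\ge1$, $d\ge0$ and $D\ge1$, define an $n$-node graph $G_0$ as follows (Figure~\ref{fig:switch}).
Each target has one parent, its \emph{hub}.
The children of a hub are its target and $D-1$ sinks, which all hubs share.
Each hub has $h$ parents of its own, called \emph{switches}.
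Besides the hub, each switch has $d$ private children, its \emph{leaves}.
A switch and its leaves form a \emph{block}.
All remaining nodes are isolated.

To \emph{turn on} a switch with \emph{load} $r$, delete the arcs to its leaves and give it $r$ parents.
We take these parents from one of two places:
\begin{itemize}
\item[(a)] a set of isolated nodes of $G_0$ reserved for that target; or
\item[(b)] the switch's own leaves.
\end{itemize}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex, nd/.style={circle,draw,inner sep=0pt,minimum size=11pt}]
\node[nd,label=left:{hub}] (hub) at (0,0) {};
\node[nd,label=left:{target}] (v) at (-1,-1.1) {};
\node[nd] (s1) at (0.5,-1.1) {};
\node[nd,label=right:{$D-1$ sinks}] (s2) at (1.2,-1.1) {};
\draw[->] (hub) -- (v);
\draw[->] (hub) -- (s1);
\draw[->] (hub) -- (s2);
\node[nd] (a) at (-2.6,1.2) {};
\node[nd,fill=lightgray] (b) at (0,1.2) {};
\node[nd,label=right:{$h$ switches}] (c) at (2.6,1.2) {};
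\foreach \x in {a,b,c} { \draw[->] (\x) -- (hub); }
\foreach \j in {1,2,3} {
  \node[nd] (a\j) at ({-4+0.7*\j},2.3) {};
  \node[nd] (b\j) at ({-1.4+0.7*\j},2.3) {};
  \node[nd] (c\j) at ({1.2+0.7*\j},2.3) {};
  \draw[->] (a) -- (a\j);
  \draw[->] (c) -- (c\j);
}
\draw[->] (b1) -- (b);
\draw[->] (b2) -- (b);
\node[right] at (3.6,2.3) {$d$ leaves each};
\end{tikzpicture}
\caption{The blocks above one target. The grey switch is on with load $2$, in variant (b).}
\label{fig:switch}
\end{figure}

Suppose exactly one switch above a target $v$ is on, with load $r$.
This switch has weight $1+\alpha r$ and outdegree $1$, while the other $h-1$ have weight $1$ and outdegree $d+1$.
Applying~\eqref{eq:rec} to the hub and then to $v$ gives
\begin{equation}
\label{eq:load}
S(v)=\frac{\alpha^3}{D}\,(B+r),\qquad\text{where}\qquad B=\alpha^{-3}\Big(D+\alpha+\alpha^2+\alpha^2\,\frac{h-1}{d+1}\Big).
\end{equation}
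So the loads determine the ranking, and $D$ sets the scale of the scores.

\subsection{Searching for a Switch}
\label{sub:search}
Fix loads $r_1<\dots<r_k$ with $B+r_{j+1}>(1+\epsilon)(B+r_j)$, and assume there are enough nodes to supply them.
Obtain a random graph $G$ from $G_0$ in two independent steps.
First assign the loads to the targets by a uniformly random bijection.
Then, above each target, turn on a uniformly random switch with the assigned load.
By~\eqref{eq:load}, $G$ has exactly one correct ranking, and this ranking is uniformly distributed.

\begin{lemma}
\label{lem:search}
Assume Property~\ref{pty:local}, and in variant (a) assume also that all queries are local.
An algorithm with confidence $1/k!+\delta$ has expected cost at least $\delta h/2$ on the random graph $G$.
\end{lemma}

\subsection{Lower Bounds}
\label{sub:mcbound}
It remains to make $h$ large while keeping $B$ no larger than the loads, up to constants.
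In variant (a) we can take $d=0$, with $h$ and the loads of order $n$.
In variant (b) the loads are of order $d$ and there are about $n/d$ blocks, so the requirement becomes $n/d^2\le d$.
This allows up to $n^{2/3}$ blocks.

\begin{theorem}[Theorems 8 and 10 of~\cite{BPP16}]
\label{thm:mc}
Fix $k\ge2$, $\alpha\in(0,1)$, a tolerance $\epsilon>0$, and a score function $p(n)$ that is in $\Omega(1/n)$ and in $O(1)$.
Consider any model with Property~\ref{pty:local}, and any Monte Carlo algorithm with confidence $1/k!+\delta$, which may know $n$.
For every large $n$ there is an $n$-node graph whose targets, listed as $v_1,\dots,v_k$ by increasing score, satisfy:
\begin{enumerate}
\item $P(v_1),\dots,P(v_k)\in\Theta(p(n))$;
\item $1+\epsilon<P(v_{i+1})/P(v_i)\le1+\epsilon+n^{-1/3}$ for all $i<k$;
\item the expected cost of ranking them with the algorithm is
\begin{itemize}
\item[(a)] $\Omega(\delta n)$, if the model has only local queries;
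\item[(b)] $\Omega\big(\delta\min\{1/p(n),\,n^{2/3}\}\big)$, in any case.
\end{itemize}
\end{enumerate}
The hidden constants do not depend on the model, the algorithm or $\delta$.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}
The three lower bounds of~\cite{BPP16} rest on two simple facts.
An algorithm that never errs, and cannot bound the size of the graph, must allow for unseen neighbours at every node it skips.
An algorithm that may err still has to find an altered block among many identical ones.
Neither fact needs a characterization of the subgraphs that certify a ranking, or a comparison between types of query.
Ranking subgraphs remain the natural language for the per-instance and NP-hardness results of~\cite{BPP16}, which we have not revisited.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:tree}}
\begin{proof}
Choosing integers $c_1,\dots,c_L\ge0$ greedily, write
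\[
x-A=\sum_{j=1}^{L}c_j\alpha^j+\rho,\qquad 0\le\rho<\alpha^L.
\]
Then $c_1\le x/\alpha$, and $c_j<1/\alpha$ for $j\ge2$, so $t-\sum_jc_j\ge L/\alpha\ge L$.
Take a path on $t-\sum_jc_j$ nodes ending at the root, and give $c_j$ new parents to its node at depth $j-1$.
The path contributes between $A-A\alpha^L$ and $A$ to the weight of the root, and the new parents contribute $x-A-\rho$.
This proves the first claim.
There are at most $1+1/\alpha$ nodes at each depth greater than $1$, so any other node has weight at most $1+(1+1/\alpha)\,\alpha A=2A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extend}}
\begin{proof}
By Property~\ref{pty:obl}, the global answers of the execution are possible on a superset of the node set that is large enough to supply the new nodes.
Leave any surplus nodes isolated, which changes no weight.
The local answers remain possible too, since no subject has gained or lost an arc.
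The same execution therefore occurs on the enlarged graph, and so its output is correct there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lv}}
\begin{proof}
For a small constant $\gamma>0$, let
\[
\epsilon=\min\{\sigma(n),\,\gamma n^{1/(k-1)}\},\qquad N=\max\{3A,\,\gamma n\,p(n)\}.
\]
The hypotheses give $\epsilon\in\Theta(\sigma(n))$ and $N\in\Theta(n\,p(n))$.
For large $n$ we have $N(1+2\epsilon)^{k-1}\in O(\gamma n)$: use $\epsilon\le\gamma n^{1/(k-1)}$ if $N=3A$, and $\epsilon\le\sigma(n)$ otherwise.
Fix $\gamma$ so that $N(1+2\epsilon)^{k-1}\le\alpha n/(4k)$.

\emph{The graph.}
Let $\ell$ be the least integer such that $x_k:=A(1+\alpha\ell)\ge N(1+2\epsilon)^{k-1}$, and put $x_i=x_k(1+2\epsilon)^{i-k}$.
Since $\alpha A\le N$, we have $N\le x_1\le2N$ and $x_k\le\alpha n/(2k)$.
Give $v_k$ a self-loop and $\ell$ further parents.
This \emph{star} has $\ell+1\le x_k/\alpha\le n/(2k)$ nodes, and $S(v_k)=x_k$ by~\eqref{eq:rec}.
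Split the other nodes into $k-1$ sets of size at least $n/k$.
On the $i$-th set, build the tree of Lemma~\ref{lem:tree} with root $v_i$, $x=x_i$ and $L=\lfloor\alpha n/(4k)\rfloor$.

\emph{The scores.}
As $\epsilon\in\Omega(1/n)$, for large $n$ we have $\alpha^L<\epsilon/(1+3\epsilon)$.
As $x_i\ge3A$, it follows that
\[
\frac{1+2\epsilon}{1+3\epsilon}\,x_i<S(v_i)\le x_i\qquad\text{for all }i.
\]
Hence each ratio $S(v_{i+1})/S(v_i)$ lies strictly between $(1+2\epsilon)^2/(1+3\epsilon)>1+\epsilon$ and $1+3\epsilon$.
Moreover $2A\le\frac23N<S(v_1)\le2N$, while every non-target has weight at most $2A$.
This proves items 1 and 2.

\emph{The cost.}
Fix an execution and let $U$ be as in Lemma~\ref{lem:extend}, so that the cost is at least $n-|U|$.
The output ranks $v_k$ first.
Therefore the weights $S'$ in any enlargement allowed by Lemma~\ref{lem:extend} satisfy
\begin{equation}
\label{eq:safe}
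S'(v_i)\le(1+\epsilon)\,S'(v_k)\qquad\text{for all }i<k.
\end{equation}
If a node of $U$ lay in the tree of $v_i$, giving it many new parents would make $S'(v_i)$ arbitrarily large and leave $S'(v_k)=S(v_k)$, against~\eqref{eq:safe}.
So $U$ is contained in the star, and each of its nodes has $v_k$ as its only child.

Now give each node of $U$ one new child.
No node of $G$ gains weight, and the trees are unaffected.
In~\eqref{eq:rec} for $v_k$, each node of $U$ supplied a term of at least $\alpha$, and this term is now at least halved.
Thus $S'(v_k)\le S(v_k)-\alpha|U|/2$.
By~\eqref{eq:safe} and item 2,
\[
\frac{\alpha|U|}{2}\le S(v_k)-\frac{S(v_{k-1})}{1+\epsilon}\le\big((1+3\epsilon)-(1-\epsilon)\big)\,S(v_{k-1})\le8\epsilon N(1+2\epsilon)^{k-2}.
\]
Hence $|U|\in O\big(n\,p(n)\,\sigma(n)(1+\sigma(n))^{k-2}\big)$, which is item 3.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
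\begin{proof}
Fix the random bits of the algorithm and of the queries.
This determines a run on $G_0$, the \emph{reference run}, which does not depend on $G$.
Call one of its queries a \emph{hit} if it is local and its subject lies in a block whose switch is on in $G$.
Since blocks are disjoint, each query is a hit with probability at most $1/h$.

The run on $G$ coincides with the reference run until the first hit is answered.
Indeed, the two graphs have the same nodes, so global answers agree.
Local answers agree unless the arcs at the subject differ.
This can happen only in the altered blocks and, in variant (a), at isolated nodes of $G_0$.
The reference run cannot discover such isolated nodes by local queries, and so it never queries them.

Let $t$ be the minimum of $h$ and the cost of the reference run, and let $T$ be the cost of the run on $G$.
If $t<h$, the reference run returns at most one fixed ranking, which is correct for $G$ with probability $1/k!$.
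The run on $G$ does the same unless one of the $t$ queries is a hit.
So
\[
\Pr[\text{correct on }G]\le\frac1{k!}+\frac th,
\]
and this holds trivially if $t=h$.
On the other hand, for $j\le t$ the run on $G$ makes a $j$-th query unless one of the first $j-1$ is a hit.
So
\[
\mathrm E[T]\ge\sum_{j=1}^{t}\Big(1-\frac{j-1}{h}\Big)\ge\frac t2.
\]
Combining the two inequalities and averaging over the random bits gives $\delta\le2\,\mathrm E[T]/h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mc}}
\begin{proof}
Let $C=\lceil5(2+\epsilon)^{k-1}/\alpha^3\rceil$ and $\gamma=1/(8kC)$.
Only the order of magnitude of $p=p(n)$ matters, so we may assume $1/n\le p\le\gamma$.
For the two parts of item 3 we use the two variants of Subsection~\ref{sub:switch}, with parameters
\[
\begin{array}{llll}
\text{(a)}\quad & w=\lceil\gamma n\rceil, & d=0, & h=w;\\[3pt]
\text{(b)}\quad & w=\lceil\max\{np,\,n^{1/3}\}\rceil,\quad & d=Cw,\quad & h=\lfloor n/(2k(d+1))\rfloor,
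\end{array}
\]
and $D=\lceil w/(np)\rceil$.
In variant (a) we reserve $Cw$ isolated nodes per target.

In both variants $\max\{np,n^{1/3}\}\le w\le n/(4kC)$ for large $n$.
The blocks and the reserved nodes therefore take at most $n/2$ nodes, and the targets, hubs and sinks fit in the rest because $D\le w$.
In variant (b) we also get $2k(d+1)\le n$, so $h\ge1$ and $h\in\Theta(n/w)$.
Finally, $h/(d+1)\le w$: this is clear in (a), and in (b) it follows from $n/w^2\le w$.
Thus $B\le4w/\alpha^3$ in~\eqref{eq:load}.

Let $r_1=w$, and let $r_{j+1}$ be the least integer with $B+r_{j+1}>(1+\epsilon)(B+r_j)$.
Then
\[
1+\epsilon<\frac{B+r_{j+1}}{B+r_j}\le1+\epsilon+\frac1w,
\qquad\text{and so}\qquad
w\le B+r_j\le(2+\epsilon)^{k-1}\,\frac{5w}{\alpha^3}\le Cw.
\]
In particular there are enough nodes to supply the loads.
By~\eqref{eq:load}, every outcome of $G$ satisfies item 2.
It also satisfies item 1, since the targets have weight $\Theta(w/D)=\Theta(np)$.

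By Lemma~\ref{lem:search}, on some outcome of $G$ the expected cost is at least $\delta h/2$.
Item 3 follows, as $h\in\Theta(n)$ in variant (a) and $h\in\Theta(n/w)=\Theta(\min\{1/p,n^{2/3}\})$ in variant (b).
\end{proof}

\end{document}
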